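# Dielectric Coulomb GANs: Dimension-Free Convergence via a Data-Dependent Potential Field

Claude

*Autonomous unpublished manuscript*

## Abstract

Coulomb GANs move generated samples along the electric field created by real and generated data. Known convergence rates for this flow depend on the minimum of the target density, which can be exponentially small in the dimension. We place the charges in a dielectric medium, whose permittivity is the density of real and initially generated samples noised at all scales. We work on the $m$-dimensional flat torus, with arbitrary target and initial distributions smoothed by a Gaussian of any width $\delta\in(0,1]$. We prove that the population gradient flow of the resulting fixed energy is within Wasserstein distance $7\sqrt{m/t}$ of the smoothed target at time $t$. Relative to the diameter of the space, this rate depends neither on the dimension, nor on $\delta$, nor on the two distributions. At the same energy scale and for small $\delta$, every kernel chosen independently of the data needs time $\Omega(2^m)$ for some target. Finally, we show that a learned field suffices. If two convex losses and the generator update are solved to inverse-polynomial accuracy in each round, then $\mathrm{poly}(m,1/\delta,1/\varepsilon)$ rounds give total variation error $\varepsilon$.

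## 1 Introduction

A generative adversarial network (GAN) can improve its samples only by moving them a little at a time. Unterthiner et al. (2018) proposed to guide these moves by electrostatics. Real and generated samples carry opposite charges, the discriminator learns their potential, and the generator descends the energy. Since the field has long range, a neglected mode should attract samples from anywhere in the space.

In high dimension, this idea meets three obstacles.

First (I), convergence may be slow. The known rates for the Coulomb flow are set by the smallest value of the target density. Data such as images leave almost the whole space empty.

Second (II), the kernel poses a dilemma. The Coulomb kernel $|a-b|^{2-m}$ produces exponentially large fields near concentrated data. Unterthiner et al. therefore used a softened kernel with a small exponent, although their analysis favors a large one. Their convergence argument needs a softening that is small in terms of the densities, and it gives no bound in terms of the dimension.

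Third (III), the field has to be learned. The same authors single this out as the main difficulty. Training a discriminator controls its error only on average, and errors feed back into the next field.

We address these obstacles by changing the medium in which the charges live. The *dielectric Coulomb GAN* uses the Coulomb kernel of a medium whose permittivity is large near the data. The medium is fixed before learning starts and can be sampled by adding noise to samples. On the flat torus, for Gaussian-smoothed but otherwise arbitrary distributions, and at the population level, we prove the following.

- The energy decays like $24m/t$, and the Wasserstein error like $7\sqrt{m/t}$, from every initial generator (Theorems 1 and 2). The target needs no isoperimetric inequality, and the bound uses neither a lower bound on its density nor its smoothness. Nothing is assumed about the trajectory.
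- For small smoothing width and at the same energy scale, every kernel fixed in advance is exponentially slower on some target (Theorem 3).
- A discrete algorithm converges in total variation in polynomially many rounds, provided that its learning subproblems are solved to inverse-polynomial accuracy (Theorem 4). We do not bound the network size or the number of samples needed for this accuracy.

**Related Work.** Kernel energies are squared maximum mean discrepancies (MMDs). Arbel et al. (2019) obtained a $1/t$ rate for MMD flows under a boundedness assumption along the trajectory.

The closest results concern the Coulomb kernel on the torus (Boufadène & Vialard, 2023; Chizat et al., 2026). Chizat et al. prove weak convergence without a rate for bounded densities, and exponential convergence when the target is bounded below. Their treatment of initial densities that vanish rests on the shrinking of empty regions, which is a precursor of our argument. The maximum principle that we use appears in both papers and goes back to vortex models (Lin & Zhang, 2000). Lin & Rigollet (2026) prove an $o(1/t)$ energy rate for a broad class of kernels when the target is uniform. For energy kernels on Euclidean space, Rosenzweig et al. (2026) show that there is no universal global rate. Drifting models (Deng et al., 2026) use related fields, and Stéphanovitch & Aamari (2026) study the obstructions caused by a single kernel scale.

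Our energy belongs to a known family: it is half the squared Sobolev discrepancy of Mroueh et al. (2018), for a particular reference measure. Sobolev descent (Mroueh et al., 2019; Tian et al., 2026) uses the moving model as reference measure and converges in MMD under conditions on the mean embeddings. Chen et al. (2024) treat a regularized MMD flow for targets with a Poincaré inequality. Our medium is inspired by the interpolated gradient penalty of Gulrajani et al. (2017) and by simulated tempering, where a mixture over scales removes bottlenecks (Ge et al., 2018). Theorem 4 is modeled on the guarantee of Chen et al. (2023) for diffusion models, in which the fields to be learned do not depend on earlier errors.

## 2 Dielectric Coulomb GANs

### 2.1 General Setting

Samples lie in the torus $\mathbb T=\mathbb R^m/\mathbb Z^m$, which has diameter $\sqrt m/2$. Bounded data can be placed in it by rescaling. Let $\gamma_s$ be the periodized Gaussian density with covariance $s^2I$.

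Let $p$ be the data distribution and $p_0$ the distribution of the initial generator. Both are arbitrary probability measures. For example, $p_0$ may have collapsed to a point. For $0<\delta\le1$, the **target density** and the **initial model density** are
$$\nu=p*\gamma_\delta,\qquad \mu_0=p_0*\gamma_\delta .$$
We write $W_1$ for the Wasserstein distance and $\mathrm{TV}(\mu,\nu)=\frac12\|\mu-\nu\|_1$. Note that $W_1(\nu,p)\le\delta\sqrt m$. The letters $C,c$ denote positive absolute constants.

### 2.2 From the Vacuum to a Medium

A **medium** is a smooth positive probability density $\kappa$. We write $\|\cdot\|_\kappa$ for the norm of $L^2(\kappa)$. The **potential** $\Phi$ and the **energy** $F$ of a model density $\mu$ are given by Gauss's law:
$$-\nabla\cdot(\kappa\nabla\Phi)=\nu-\mu,\qquad \int\Phi\,\kappa=0,\qquad F(\mu)=\tfrac12\|\nabla\Phi\|_\kappa^2=\tfrac12\int\Phi\,(\nu-\mu). \tag{1}$$
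Thus $F$ is the kernel energy of the Green function of $-\nabla\cdot(\kappa\nabla)$. The vacuum $\kappa=1$ gives the usual Coulomb kernel.

To construct our medium, draw $Z$ from $\frac12(\nu+\mu_0)$ and, independently, $U$ uniformly from $[-\frac12,\frac12]^m$. Let $q_s$ be the density of $Z+sU$, so that $q_1=1$. Set
$$\kappa=\frac13\Big(q_0+\int_0^1q_s\,ds+q_1\Big). \tag{2}$$
Then $\kappa\ge\frac13$ and $\mu_0,\nu\le6\kappa$.

We say that a medium has **Poincaré constant** $P$ if $\mathrm{Var}_\kappa f\le P\|\nabla f\|_\kappa^2$ for all Lipschitz $f$. The medium (2) has Poincaré constant $m$ for all $p$ and $p_0$ (Lemma 1), because it connects every sample to the same uniform background.

### 2.3 GANs as Fields in a Medium

#### 2.3.1 Learning Dynamics

Real samples stay fixed, and generated samples move with velocity $\nabla\Phi$:
$$\partial_t\mu_t+\nabla\cdot(\mu_t\nabla\Phi_t)=0. \tag{3}$$
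This is the Wasserstein gradient flow of $F$, and
$$\frac{d}{dt}F(\mu_t)=-A(t),\qquad A(t)=\int|\nabla\Phi_t|^2\mu_t . \tag{4}$$
The energy measures the field everywhere in the medium, but it is dissipated only where generated samples are present. A convergence proof must therefore rule out that the field stays where the generator cannot feel it.

To this end, imagine that the medium is filled with a fluid of density $\kappa$ which moves with the field. By Gauss's law, generated charge emits fluid and real charge absorbs it. Emitted fluid travels with the samples that emitted it, so the generator feels the field in that part of the fluid. The fluid present at time zero has total mass one, which limits how long it can supply the real charges. This leads to the following bound.

**Theorem 1 (Convergence in a medium).** *Let $\kappa$ be a medium with Poincaré constant $P$. Let $\mu_0,\nu\le H\kappa$ be any smooth probability densities, which may vanish. Every smooth solution of (3) satisfies*
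$$F(\mu_t)\le\frac{4PH}{t}\qquad\text{for all }t>0 .$$

*Proof.* See Section A.2. ∎

The order $1/t$ cannot be improved in this generality (Section A.2). Even in the vacuum, the theorem gives a rate, $H/(\pi^2t)$, without a lower bound on the target. There, however, $H$ is typically exponential in $m$. The medium (2) makes $P$ and $H$ small at the same time.

**Theorem 2 (Dimension-free convergence).** *Let $p,p_0$ be probability measures on $\mathbb T$, let $0<\delta\le1$, and let $\kappa$ be the medium (2). Then (3) has a unique global smooth solution. It satisfies $F(\mu_0)\le6m$, $A(t)\le72m$, and, for all $t>0$,*
$$F(\mu_t)\le\frac{24\,m}{t},\qquad W_1(\mu_t,\nu)\le7\sqrt{\frac mt},\qquad \mathrm{TV}(\mu_t,\nu)\le C\Big(\frac{m^4}{\delta^8\,t}\Big)^{1/3}.$$

*Proof.* See Section A.3. ∎

The bound on $A$ shows that the rate does not come from rescaling time: the root mean square speed of the samples is at most a constant multiple of the diameter. At this speed, time $49/\varepsilon^2$ suffices for Wasserstein error $\varepsilon\sqrt m$, however small $\delta$ is.

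#### 2.3.2 Why the Kernel Must Depend on the Data

Let $k\in L^1(\mathbb T\times\mathbb T)$ be a symmetric kernel whose energy
$$F_k(\rho)=\tfrac12\iint k(a,b)\rho(a)\rho(b)\,da\,db$$
is nonnegative for smooth $\rho$ of mean zero. The kernel may be singular and need not be translation invariant. Start from the uniform density $\mu_0=1$. Multiplying $k$ by a constant only rescales time, so we measure time against the largest initial energy,
$$F_{\max}=\sup_pF_k(p*\gamma_\delta-1).$$
By a *descent curve* we mean a weakly continuous solution of $\partial_t\mu+\nabla\cdot(\mu v)=0$ that satisfies $\int_0^t\!\int|v|^2d\mu_s\,ds\le F_k(\nu-\mu_0)$ for all $t$. Gradient flows have this property.

**Theorem 3 (Kernels fixed in advance are exponentially slow).** *Let $k$ be as above and $\mu_0=1$.*

*(a) If $\delta\le1/200$, there is a $p$ for which every descent curve has $W_1(\mu_t,\nu)\ge\sqrt m/100$ as long as $tF_{\max}\le10^{-4}\,m\,2^m$.*

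*(b) If $\delta\le1/(2\pi\sqrt m)$, there is an $\omega\in\{\pm1\}^m$ such that, for $p=1+\cos(2\pi\omega\cdot x)$, every descent curve has $\mathrm{TV}(\mu_t,\nu)\ge1/10$ as long as $tF_{\max}\le2^m/(4000m)$.*

*Proof.* See Section A.4. ∎

In the medium (2), the initial energy is at most $6m$ for every target. By Theorem 2, the accuracy in (a) is therefore reached with $tF_{\max}=O(m)$. For $\delta=1/(2\pi\sqrt m)$, the accuracy in (b) is reached with $tF_{\max}=O(m^9)$.

### 2.4 Definition of the Dielectric Coulomb GAN

The Green function never has to be computed. The potential minimizes the convex loss
$$\tfrac12\mathrm E_\kappa|\nabla D|^2+\mathrm E_\mu D-\mathrm E_\nu D,$$
and all three terms can be estimated from samples.

A learned field may push a few samples into regions where $\kappa$ is comparatively tiny, and these samples would then create a huge field. We therefore let a weight function hide such outliers from the discriminator. In round $n$, with model density $\mu_n$, the losses are
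$$\mathcal L_W(w)=\tfrac12\mathrm E_{\mu_n}w^2-7\,\mathrm E_\kappa w,$$
$$\mathcal L_D(D;w)=\tfrac12\mathrm E_\kappa|\nabla D|^2+\mathrm E\big[w(X)\,(D(X)-D(Y))\big],$$
where $X\sim\mu_n$ and $Y\sim\nu$ are independent. Both are convex quadratics with unbiased mini-batch estimates.

Let $\mathcal D_R$ be the class of $C^2$ functions whose values, gradients and Hessians (in operator norm) are bounded by $R$. Given a step size $\eta$ and a tolerance $\zeta$, round $n$ consists of three steps.

1. **Weights.** Choose $w_n:\mathbb T\to[0,1]$ whose loss $\mathcal L_W$ is within $\zeta$ of the minimum over all measurable $[0,1]$-valued functions.
2. **Discriminator.** Choose a Lipschitz function $D_n$ with $|D_n|\le R$ and $\mathcal L_D(D_n;w_n)\le\inf_{D\in\mathcal D_R}\mathcal L_D(D;w_n)+\zeta$. Let $b_n$ be $\nabla D_n$ clipped to length $R$.
3. **Generator.** Choose a distribution $\mu_n'$ within $W_1$-distance $\zeta$ of the law of $X+\eta b_n(X)$, where $X\sim\mu_n$. Set $\mu_{n+1}=\mu_n'*\gamma_\eta$.

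Admissible choices exist whatever happened in earlier rounds. The discriminator need not belong to $\mathcal D_R$, and its Lipschitz constant is unrestricted.

#### 2.4.1 Accuracy of the Solution

**Theorem 4 (Convergence with a learned field).** *There is an absolute constant $C_*$ with the following property. In the setting of Theorem 2, let $0<\varepsilon\le1$ and*
$$R\ge\Big(\frac{2m}{\delta\varepsilon}\Big)^{C_*},\qquad\eta=R^{-30},\qquad\zeta=\eta^{32},\qquad N=\lceil\eta^{-2}\rceil .$$
*Then every run of $N$ rounds satisfies $\mathrm{TV}(\mu_N,\nu)\le\varepsilon$.*

*Proof.* See Section A.5. ∎

If all three steps are exact, the proof shows that $w_n\equiv1$. The algorithm is then gradient descent on $F$ with a small added noise.

#### 2.4.2 Practical Scope

The exponents in Theorem 4 have not been optimized and are far too large to guide an implementation. The theorem shows that errors in the losses need only be polynomially small, even if they are chosen adversarially. Whether a given architecture and training set achieve such errors is a separate question, and for arbitrary $p$ this cannot be expected with polynomial resources. The same qualification applies to the score accuracy assumed for diffusion models.

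## 3 Conclusion

On the torus, the potential field of a suitable medium leads any smoothed initial distribution to any smoothed target. Its population Wasserstein rate, relative to the diameter, is the same in every dimension. No kernel chosen in advance achieves this at the same energy scale. The medium enters training only through the distribution on which the gradient of the discriminator is penalized, and convergence survives inverse-polynomial learning errors. It remains open whether the number of discrete rounds can be made nearly independent of the dimension too.

## A Appendix

Throughout, we write
$$h=\mu/\kappa,\qquad g=\nu/\kappa,\qquad Lf=\kappa^{-1}\nabla\cdot(\kappa\nabla f)=\Delta f+\nabla\log\kappa\cdot\nabla f .$$
Gauss's law reads $L\Phi=h-g$. For $\rho$ of mean zero, put $\|\rho\|_{-1}=\sup\{\int f\rho:\|\nabla f\|_\kappa\le1\}$. Then $F(\mu)=\frac12\|\nu-\mu\|_{-1}^2$.

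If $Lu=f$ and $\int u\,\kappa=0$, the Poincaré inequality gives
$$\|\nabla u\|_\kappa^2\le P\|f\|_\kappa^2,\qquad\|u\|_\kappa\le P\|f\|_\kappa. \tag{5}$$

### A.1 Properties of the Medium

In this section $\kappa$ is the medium (2).

**Lemma 1.** *The medium has Poincaré constant $m$.*

*Proof.* Let $\bar f=\int f\,dx$, and put $I_1=\int_0^1\!\int|\nabla f|^2q_s\,dx\,ds$ and $I_2=\int|\nabla f|^2dx$. Since $|U|^2\le m/4$, integration along the segment gives
$$\mathrm E|f(Z+sU)-f(Z+U)|^2\le mI_1/4\qquad(0\le s\le1).$$
The point $Z+U$ is uniform, so $\mathrm E|f(Z+U)-\bar f|^2\le I_2/(4\pi^2)$. The triangle and Cauchy–Schwarz inequalities yield
$$\int(f-\bar f)^2q_s\le\Big(\frac m4+\frac1{4\pi^2}\Big)(I_1+I_2)\le\frac m3\cdot3\|\nabla f\|_\kappa^2 .$$
The claim follows because $\kappa$ is a mixture of the $q_s$. ∎

**Lemma 2.** *If $u$ is the convolution of a probability measure with $\gamma_s$, where $0<s\le1$, then*
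$$|\nabla\log u|\le C\sqrt m\,s^{-2},\qquad|\log u|\le Cms^{-2},\qquad\|\nabla^2\log u\|+|\Delta u|/u\le Cms^{-4}.$$

*Proof.* In one dimension, $\gamma_s(x)$ is proportional to $\sum_je^{-(x-j)^2/2s^2}$. For $|x|\le\frac12$, the $j$-th term is at most $e^{-|j|(|j|-1)/2}$ times the term $j=0$. Hence $|\gamma_s'|\le Cs^{-2}\gamma_s$ and $|\gamma_s''|\le Cs^{-4}\gamma_s$.

Taking products and mixtures gives $|\partial_iu|\le Cs^{-2}u$ and $|\partial_i\partial_ju|\le Cs^{-4}u$. This proves the first and third bounds. The second follows from the first, because $u=1$ somewhere. ∎

Lemma 2 applies to $\nu$ and $\kappa$ with $s=\delta$. Fix $B=Cm\delta^{-4}\ge2m$ that dominates all three bounds in this case. For $u\in\{\nu,\kappa\}$, the inequality $\Delta u\le Bu$ and the heat equation give
$$u*\gamma_s\le e^{Bs^2/2}\,u. \tag{6}$$

**Lemma 3.** *Suppose that $\int\Phi\,\kappa=0$, that $|L\Phi|\le7$, and that $L\Phi$ is $G$-Lipschitz. Then $\Phi$, $\nabla\Phi$ and $\nabla^2\Phi$ are bounded by $CB^6\log(2+G)$.*

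*Proof.* By Schauder theory, $\Phi\in C^2$. Let $\phi$ be a $\kappa$-median of $\Phi$. Let $M_0,M_1,M_2$ be the suprema of $|\Phi-\phi|$, $|\nabla\Phi|$ and $\|\nabla^2\Phi\|$.

*Tails.* We use Stampacchia's truncation. For $r\ge0$, put $T(r)=\kappa(\Phi>\phi+r)$ and $\psi=\min\{(\Phi-\phi-r)_+,a\}$, with $a=28m$. Then
$$\|\nabla\psi\|_\kappa^2=-\int\psi\,L\Phi\,\kappa\le7a\,T(r).$$
Since $\psi$ vanishes on a set of mass at least $\frac12$, Lemma 1 gives
$$a^2T(r+a)\le\|\psi\|_\kappa^2\le2\mathrm{Var}_\kappa\psi\le14ma\,T(r).$$
So $T(r+a)\le T(r)/2$. The same holds for $-\Phi$, and therefore
$$\kappa(|\Phi-\phi|>28mj)\le2^{-j}\qquad(j=0,1,\dots). \tag{7}$$

*Values and gradient.* Gaussian integration by parts gives $\|\nabla e^{u\Delta}f\|_\infty\le u^{-1/2}\|f\|_\infty$. We apply this to
$$\Phi=e^{\tau\Delta}\Phi-\int_0^\tau e^{u\Delta}\Delta\Phi\,du, \tag{8}$$
using $|\Delta\Phi|\le7+BM_1$ and $\sqrt\tau=1/(4B)$. The result is $M_1\le8BM_0+7$.

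If $M_0\ge1$, then $M_1\le15BM_0$. So $|\Phi-\phi|\ge M_0/2$ on a cube of side $(15B\sqrt m)^{-1}$, which has $\kappa$-mass at least $\frac13(15B\sqrt m)^{-m}$. By (7), $M_0\le Cm^2\log B$. In all cases we obtain
$$M_0\le CB^3,\qquad M_1\le CB^4,\qquad|\Delta\Phi|\le CB^5 .$$

*Hessian.* The gradient estimate implies
$$\|\nabla^2e^{u\Delta}f\|\le\min\{2u^{-1}\|f\|_\infty,\ u^{-1/2}\mathrm{Lip}f\}.$$
Also $\mathrm{Lip}(\Delta\Phi)\le G+BM_1+BM_2$. Take $\tau=1$ in (8) and split the integral at $u_0=(4B+4G)^{-2}$. This gives
$$M_2\le2M_0+CB^5\log(1/u_0)+\tfrac12(1+M_1+M_2),$$
which proves the claim. ∎

To control total variation, we use
$$V(\mu)=\mathrm{TV}(\mu,\nu)=\int(h-g)_+\kappa,\qquad S(\mu)=\int\mu\,\log_+\frac\mu\nu .$$
Put $\Gamma=\|\nabla\log g\|_\infty$ and $\ell=1+\log(14/\min g)$. By Lemma 2, both $\ell$ and $\sqrt m\,\Gamma$ are at most $\Lambda=Cm\delta^{-2}$.

**Lemma 4.** *For probability densities $\mu,\mu'\le14\kappa$,*
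$$V(\mu)\le S(\mu)\le\ell V(\mu),\qquad F(\mu)\le14m\,V(\mu),\qquad\int(h-g)_+\,\mu\ge V(\mu)^2,$$
$$|S(\mu)-S(\mu')|\le\ell\|\mu-\mu'\|_1,\qquad|F(\mu)-F(\mu')|\le20m\|\mu-\mu'\|_1^{1/2}.$$

*Proof.* The ratio $\mu/\nu$ lies in $[0,e^{\ell-1}]$. On this interval, $r\log_+r$ vanishes for $r\le1$ and has slope between $1$ and $\ell$ for $r>1$. This gives both statements about $S$.

Next, $\int(h-g)_+h\kappa\ge\int(h-g)_+^2\kappa\ge V^2$.

Finally, (5) gives $\|\mu-\mu'\|_{-1}^2\le14m\|\mu-\mu'\|_1$. Taking $\mu'=\nu$ bounds $F$. The triangle inequality then gives $|F(\mu)-F(\mu')|\le\sqrt{28m}\,\|\mu-\mu'\|_{-1}$. ∎

### A.2 Proof of Theorem 1

We have to show that $F(\mu_t)\le4PH/t$. The first step splits the fluid into an original and an emitted part. The second bounds the field energy in the original part, up to a time derivative. The third integrates the resulting inequality.

*Proof.* Write $f^\bullet=\partial_tf+\nabla\Phi\cdot\nabla f$ for the derivative along trajectories. Equations (1) and (3) give
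$$h^\bullet=h(g-h). \tag{9}$$
Since $0\le g\le H$, it follows that $0\le h\le H$ at all times.

*Step 1.* Define the fraction $\theta$ of original fluid by $\theta^\bullet=-h\theta$ and $\theta_0=1$. Then $0\le\theta\le1$, and
$$\partial_t(\theta\kappa)+\nabla\cdot(\theta\kappa\nabla\Phi)=\kappa\,(\theta^\bullet+\theta L\Phi)=-\theta\nu. \tag{10}$$
Hence the absorption rate $a(t)=\int\theta\nu$ satisfies $\int_0^\infty a\,dt\le1$.

The function $z=\theta+th-1$ vanishes at $t=0$ and obeys
$$z^\bullet=-h\theta+h+th(g-h)=-hz+thg .$$
Therefore $z\ge0$, that is, $\kappa\le\theta\kappa+t\mu_t$. Multiplying by $|\nabla\Phi|^2$ and integrating gives
$$2F\le tA+\int|\nabla\Phi|^2\theta\kappa. \tag{11}$$

*Step 2.* Let $J(t)=\int\Phi\,\theta\kappa$. We have $\mathrm{Var}_\kappa\theta\le\frac14$, and $\|\Phi\|_\kappa\le PH$ by (5). Since $\Phi$ has $\kappa$-mean zero, $|J|\le PH/2$.

Let $\Psi$ solve $-L\Psi=\theta-\int\theta\kappa$. By (5), $\|\nabla\Psi\|_\kappa^2\le P/4$. The function $\partial_t\Phi$ has $\kappa$-mean zero and satisfies $\nabla\cdot(\kappa\nabla\partial_t\Phi)=\partial_t\mu$. Hence
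$$\int\partial_t\Phi\;\theta\kappa=\int\nabla\partial_t\Phi\cdot\nabla\Psi\,\kappa=-\int\Psi\,\partial_t\mu=-\int\nabla\Psi\cdot\nabla\Phi\,\mu .$$
Together with (10), this yields
$$\int|\nabla\Phi|^2\theta\kappa=\dot J+\int\Phi\,\theta\nu+\int\nabla\Psi\cdot\nabla\Phi\,\mu. \tag{12}$$

We estimate the last two terms by the Cauchy–Schwarz and Young inequalities. Using $\|\Phi\|_\kappa^2\le2PF$ and $\|\theta g\|_\kappa^2\le Ha$,
$$\int\Phi\,\theta\nu\le\sqrt{2PHFa}\le\tfrac15F+\tfrac52PHa .$$
Using $\mu\le H\kappa$,
$$\int\nabla\Psi\cdot\nabla\Phi\,\mu\le\tfrac12\sqrt{PHA}\le\tfrac15tA+\frac{5PH}{16\,t}.$$

*Step 3.* Insert these bounds and (12) into (11), and use $A=-\dot F$:
$$\tfrac95F+\tfrac65t\dot F\le\dot J+PH\Big(\tfrac52a+\frac5{16\,t}\Big).$$
The left side equals $\frac65t^{-1/2}\frac d{dt}(t^{3/2}F)$. Multiply by $t^{1/2}$ and integrate over $[0,T]$. Integration by parts and $|J|\le PH/2$ give $\int_0^Tt^{1/2}\dot J\,dt\le PH\sqrt T$. Therefore
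$$\tfrac65\,T^{3/2}F(\mu_T)\le\big(1+\tfrac52+\tfrac58\big)PH\sqrt T,$$
and $F(\mu_T)\le4PH/T$. ∎

**Sharpness.** Take $m=1$. Rescaling space preserves $H$ and $tF/P$, so we may work on the circle $[-n,n]$ with $n\ge5$. Let $\kappa$ be smooth, even, and comparable to $e^{-|x|}$. Hardy's inequality gives $P\le C$.

Let $\mu_0$ and $\nu_1$ be even smooth densities bounded by $C$, supported in $|x|\le1$ and in $|x|\ge n-1$ respectively. Put $\alpha=e^{-n}$ and $\nu=(1-\alpha)\mu_0+\alpha\nu_1$. Then $H\le C$.

By symmetry, $\kappa\Phi'(x)=\int_0^x(\mu_t-\nu)$. On $[1,n-1]$ this is at most $\alpha/2$, with equality to the right of the support of $\mu_t$. So the support stays in $[-2,2]$ until time $t=c/\alpha$. At that time,
$$F\ge\frac{\alpha^2}8\int_2^{n-1}\frac{dx}\kappa\ge c\,\alpha .$$
Thus $tF/(PH)$ is bounded below by an absolute constant, at times $t$ that grow without bound as $n\to\infty$.

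### A.3 Proof of Theorem 2

We first construct the flow, then apply Theorem 1, and finally pass from the energy to total variation.

*Proof. Existence.* The affine map $\mu\mapsto\nabla\Phi$ gains one derivative in every Sobolev space $H^j$. For $j>m/2+1$, the usual commutator estimate gives
$$\frac d{dt}\|\mu\|_{H^j}\le C'\big(\|\nabla^2\Phi\|_\infty+\|\mu\|_{W^{1,\infty}}\big)\big(1+\|\mu\|_{H^j}\big),$$
where $C'$ may depend on $j$ and on all the data. The standard energy method (as in Majda & Bertozzi, 2002, Chapter 3) then gives a unique smooth solution, which continues as long as the first bracket stays bounded.

By (9), $0<h\le6$. Put $y=2+\|\nabla h\|_\infty$. Lemma 3 gives $\|\nabla^2\Phi\|_\infty\le C'\log y$. Differentiating (9) in space gives $\dot y\le C'y\log y$. So $y$ stays finite and the solution is global. With other constants, the same argument works for every medium and all data allowed in Theorem 1.

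*Energy and Wasserstein distance.* Theorem 1 with $P=m$ and $H=6$ gives $F\le24m/t$. By (5),
$$F(\mu_0)\le\frac m2\int(h^2+g^2)\kappa\le6m .$$
Hence $A\le12F\le72m$. For $1$-Lipschitz $f$,
$$\int f\,(\nu-\mu_t)=\int\nabla f\cdot\nabla\Phi\,\kappa\le\sqrt{2F}\le7\sqrt{m/t}.$$

*Total variation.* Let $u=\log(h/g)$. By (9), $u^\bullet=g-h-\nabla\log g\cdot\nabla\Phi$. The quantity $S(\mu_t)$ is the mean of $u_+$ over trajectories started from $\mu_0$, so it is locally Lipschitz in $t$. By Lemma 4, for almost every $t$,
$$\dot S\le-\int(h-g)_+\mu+\Gamma\sqrt A\le-S^2/\ell^2+\Gamma\sqrt A .$$

Fix $0<\tau\le t/2$. On $[t-\tau,t]$, the function $Y(s)=S(\mu_s)-\Gamma\int_{t-\tau}^s\sqrt A$ is nonincreasing, and it satisfies $\dot Y\le-Y^2/\ell^2$ while it is positive. Thus $Y(t)\le\ell^2/\tau$. By (4),
$$V(\mu_t)\le S(\mu_t)\le\frac{\ell^2}\tau+\Gamma\sqrt{\tau F(\mu_{t/2})}\le\frac{\Lambda^2}\tau+7\Lambda\sqrt{\frac\tau t}.$$
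For $t\ge\Lambda$, the choice $\tau=\frac12(\Lambda^2t)^{1/3}$ gives $V\le9(\Lambda^4/t)^{1/3}$. For $t<\Lambda$ this bound exceeds one and holds trivially. ∎

### A.4 Proof of Theorem 3

In both parts we find a distant target whose initial energy is at most $2^{-m}F_{\max}$. Part (a) uses a sampling argument in the spirit of Arora et al. (2017). Part (b) uses the orthogonality argument familiar from lower bounds for parities (Kearns, 1998).

*Proof.* For a target with such a small initial energy, the Cauchy–Schwarz inequality shows that every descent curve satisfies
$$W_1(\mu_t,\mu_0)\le\int_0^t\!\!\int|v|\,d\mu_s\,ds\le\sqrt{t\,2^{-m}F_{\max}}. \tag{13}$$
Write $\rho_y=\gamma_\delta(\cdot-y)-1$, so that $F_k(\rho_y)\le F_{\max}$.

(a) Let $p$ be the empirical measure of $2^m$ independent uniform points $y_i$. The functions $\rho_{y_i}$ are independent and centered. So $\mathrm EF_k(\nu-1)\le2^{-m}F_{\max}$, and we fix points for which this bound holds.

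Let $f$ be the distance to this set of points. A ball of radius $\sqrt m/20$ has volume at most $(\sqrt{2\pi e}/20)^m\le4^{-m}$. So $f\ge\sqrt m/20$ on at least half of the torus. Also $\int f\nu\le\delta\sqrt m$. Therefore
$$W_1(\mu_0,\nu)\ge\frac{\sqrt m}{40}-\frac{\sqrt m}{200}=\frac{\sqrt m}{50}.$$
In the stated time range, (13) is at most $\sqrt m/100$.

(b) Put $c_\omega=\cos(2\pi\omega\cdot x)$, $s_\omega=\sin(2\pi\omega\cdot x)$ and $\hat\gamma_\omega=e^{-2\pi^2\delta^2|\omega|^2}$. Expanding $\rho_y$ in its absolutely convergent Fourier series gives
$$F_{\max}\ge\int F_k(\rho_y)\,dy=\sum_{\omega\in\mathbb Z^m\setminus\{0\}}\hat\gamma_\omega^2\big(F_k(c_\omega)+F_k(s_\omega)\big).$$
All terms are nonnegative. So some $\omega\in\{\pm1\}^m$ has $F_k(\hat\gamma_\omega c_\omega)\le2^{-m}F_{\max}$.

For $p=1+c_\omega$, we have $\nu-1=\hat\gamma_\omega c_\omega$ and $\int c_\omega\nu\ge\frac12e^{-1/2}>0.3$. The function $c_\omega$ is $2\pi\sqrt m$-Lipschitz, so (13) gives $|\int c_\omega\,d\mu_t|\le0.1$ in the stated time range. Since $|c_\omega|\le1$, we conclude that $\mathrm{TV}(\mu_t,\nu)\ge0.1$. ∎

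### A.5 Proof of Theorem 4

We follow a capped version of the model density. Steps 1 and 2 show that its potential is regular and that an exact update obeys discrete versions of the inequalities above. Step 3 shows that learning errors only add up over the rounds. Step 4 combines these estimates in one Lyapunov function.

*Proof.* Choose $C_*$ so large that every admissible $R$ satisfies
$$R\ge\max\{14m,B,\ell,\Gamma\},\qquad R\ge CB^6\log(2+\eta^{-3}),\qquad R^3\ge C\varepsilon^{-12}$$
for the absolute constants needed below. This is possible because $\log(1/\eta)=30\log R$. In particular, $\eta\le\min\{\delta,\frac1{100}\}$ and $3\eta R^3\le1$.

*Step 1: the capped density.* Define
$$\mu_n^-=\min\{\mu_n,7\kappa\},\qquad\beta_n=1-\int\mu_n^-,\qquad\tilde\mu_n=\mu_n^-+\beta_n\nu .$$
Then $\tilde\mu_n\le13\kappa$ is a positive probability density, and $\beta_0=0$. Let $\Phi_n$ be its potential, and put $h_n^-=\mu_n^-/\kappa$. We have
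$$L\Phi_n=h_n^--(1-\beta_n)g,\qquad\text{so}\qquad h_n^--6\le L\Phi_n\le7 .$$
Every $\mu_n$, including $\mu_0$, is a convolution with $\gamma_\eta$. By Lemma 2, $L\Phi_n$ is $\eta^{-3}$-Lipschitz. By Lemma 3, $\Phi_n\in\mathcal D_R$, whatever happened in earlier rounds.

Let $F_n,S_n,V_n$ be the values of $F,S,V$ at $\tilde\mu_n$. Put $A_n=\int|\nabla\Phi_n|^2\tilde\mu_n\le R^2$.

*Step 2: an exact update.* For $0\le\tau\le\eta$, the map $T_\tau=\mathrm{id}+\tau\nabla\Phi_n$ is a diffeomorphism, because $\eta R\le\frac12$. Let $Q_n\sigma=(T_\eta)_\#\sigma*\gamma_\eta$.

We expand $\log\det(I+\tau\nabla^2\Phi_n)$ and $\log\kappa(T_\tau x)$ to first order in $\tau$. For any nonnegative density $\sigma$, the change of variables formula then gives
$$\frac{(T_\tau)_\#\sigma}{\kappa}(T_\tau x)=\frac\sigma\kappa(x)\,e^{-\tau L\Phi_n(x)+r(x)},\qquad|r|\le\tau^2\big(mR^2+\tfrac12BR^2\big)\le2\eta^2R^3. \tag{14}$$
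The function $x\mapsto xe^{-\eta(x-6)}$ increases on $[0,7]$. So (14) and (6) give a discrete maximum principle:
$$Q_n\mu_n^-\le7e^{-\eta+3\eta^2R^3}\kappa\le7\kappa. \tag{15}$$
They also show that $(T_\tau)_\#\tilde\mu_n$ and $(T_\eta)_\#\tilde\mu_n*\gamma_\tau$ are at most $13e^{7\eta}\kappa\le14\kappa$ for all $\tau\le\eta$.

We next bound the energy. Integrate the gradient of a test function first along the drift segment and then along the noise segment. The density bounds just obtained give
$$\|Q_n\tilde\mu_n-\tilde\mu_n\|_{-1}\le\sqrt{14}\,\eta\,(R+\sqrt m).$$
Taylor's formula gives $\int\Phi_n\,(Q_n\tilde\mu_n-\tilde\mu_n)\ge\eta A_n-R^3\eta^2$. Expanding the square in $F=\frac12\|\nu-\mu\|_{-1}^2$, we obtain
$$F(Q_n\tilde\mu_n)\le F_n-\eta A_n+CR^3\eta^2. \tag{16}$$

To bound $S$, put $\tilde h=\tilde\mu_n/\kappa$ and $u=\log(\tilde h/g)$. By (14),
$$\log\frac{(T_\eta)_\#\tilde\mu_n}{\nu}(T_\eta x)\le u-\eta(\tilde h-g)+\eta\Gamma|\nabla\Phi_n|+2\eta^2R^3,$$
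where the right side is evaluated at $x$. Since $|\tilde h-g|\le13|u|$, the quantity $u-\eta(\tilde h-g)$ has the sign of $u$. Its positive part is therefore $u_+-\eta(\tilde h-g)_+$. We take positive parts, integrate against $\tilde\mu_n$, and apply Lemma 4.

The convolution with $\gamma_\eta$ then increases $S$ by at most $B\eta^2/2$. This follows from the data processing inequality for the convex function $r\log_+r$, together with (6) for $\nu$. Altogether,
$$S(Q_n\tilde\mu_n)\le S_n-\eta V_n^2+\eta R\sqrt{A_n}+3R^3\eta^2. \tag{17}$$

*Step 3: learning errors.* The minimizer of $\mathcal L_W$ is $w^*=\mu_n^-/\mu_n$. Strong convexity gives $\frac12\int(w_n-w^*)^2\mu_n\le\zeta$. Hence
$$|\mathcal L_D(D;w_n)-\mathcal L_D(D;w^*)|\le2R\sqrt{2\zeta}\qquad\text{whenever }|D|\le R .$$
By Gauss's law, $\mathcal L_D(D;w^*)=\frac12\|\nabla D-\nabla\Phi_n\|_\kappa^2-F_n$. Comparing $D_n$ with $\Phi_n\in\mathcal D_R$ gives
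$$\tfrac12\|\nabla D_n-\nabla\Phi_n\|_\kappa^2\le\zeta+4R\sqrt{2\zeta}\le7R\sqrt\zeta .$$
Clipping does not increase this error, because $|\nabla\Phi_n|\le R$. So $\|b_n-\nabla\Phi_n\|_\kappa\le4\sqrt R\,\eta^8$.

Now use $\|\gamma_\eta(\cdot-x)-\gamma_\eta(\cdot-y)\|_1\le|x-y|/\eta$ and $\mu_n^-\le7\kappa$. They give
$$\mu_{n+1}=Q_n\mu_n^-+\sigma_n+e_n,\qquad\|e_n\|_1\le\zeta/\eta+28\sqrt R\,\eta^8\le\eta^7 .$$
Here $\sigma_n=(\mathrm{id}+\eta b_n)_\#(\mu_n-\mu_n^-)*\gamma_\eta$ is nonnegative and has mass $\beta_n$. By (15),
$$\beta_{n+1}=\int(\mu_{n+1}-7\kappa)_+\le\beta_n+\eta^7 .$$
Thus $\beta_n\le n\eta^7$. If all steps are exact, then $e_n=0$, so $\beta_n=0$ and $w^*\equiv1$. For $n<N$ we obtain
$$\|\tilde\mu_{n+1}-Q_n\tilde\mu_n\|_1\le2\beta_{n+1}+2\beta_n+\eta^7\le\eta^4 .$$
By Lemma 4, inequalities (16) and (17) become
$$F_{n+1}\le F_n-\eta A_n+CR^3\eta^2,\qquad S_{n+1}\le S_n-\eta V_n^2+\eta R\sqrt{A_n}+CR^3\eta^2. \tag{18}$$

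*Step 4: the Lyapunov function.* Let $\mathcal E_n=\frac13S_n^3+\frac12R^4F_n$. Lemma 4 gives $V_n\le S_n\le RV_n\le R$ and
$$\tfrac13V_n^3\le\mathcal E_n\le R^5V_n .$$
Cube the second inequality in (18). The terms added to $S_n$ have total size at most $CR^2\eta$, so
$$\tfrac13S_{n+1}^3\le\tfrac13S_n^3-\eta S_n^2V_n^2+\eta RS_n^2\sqrt{A_n}+CR^5\eta^2 .$$
Moreover,
$$RS_n^2\sqrt{A_n}\le R^2S_nV_n\sqrt{A_n}\le\tfrac12S_n^2V_n^2+\tfrac12R^4A_n .$$
Adding $\frac12R^4$ times the first inequality in (18) cancels $A_n$ and leaves
$$\mathcal E_{n+1}\le\mathcal E_n-\tfrac12\eta\,(\mathcal E_n/R^5)^4+CR^7\eta^2. \tag{19}$$

Put $\lambda=\varepsilon^3/48$. Since $\eta=R^{-30}$ and $R^3\ge C\varepsilon^{-12}$, inequality (19) has two consequences:

- if $\mathcal E_n\ge\lambda$, then $\mathcal E_{n+1}\le\mathcal E_n-R^7\eta^2$;
- if $\mathcal E_n<\lambda$, then $\mathcal E_{n+1}\le2\lambda$.

We have $\mathcal E_0\le R^5$ and $N\eta^2\ge1$, so the first case cannot hold for all $n<N$. Once the second case has occurred, $\mathcal E$ stays at most $2\lambda$ through round $N$. Hence $V_N\le(6\lambda)^{1/3}=\varepsilon/2$, and
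$$\mathrm{TV}(\mu_N,\nu)\le V_N+\beta_N\le\varepsilon/2+2\eta^5\le\varepsilon.\qquad∎$$
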